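# Distinguishing Strategically Transformed Distributions: The Exact Asymptotic Error on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent draws samples from his own distribution and turns each one into a signal, as permitted by a graph. A principal sees $T$ signals and must decide how to treat him. Zhang, Cheng and Conitzer determined when she can tell good agents from bad ones with near certainty. They left open what to do when the samples are not decisive, and whether intermediate outcomes then help.

We answer these questions asymptotically, for every fixed finite graph. We identify a directed analogue of Fisher information and prove a tight Cramér–Rao bound for it. We then consider any continuous prior density and any set of good distributions that is closed under imitation and has finite perimeter. The optimal expected loss is $(cP+o(1))/\sqrt T$, where $P$ is the perimeter in the new norm and $c$ is an explicit function of the losses. With more than two outcomes, the loss is measured in the worst case over the agent's increasing utilities. The formula shows that strategic reporting is always free, to first order, exactly when the graph behaves like a partial order.

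## 1 Introduction

Evaluation is easy when a candidate is outstanding or hopeless. Most mistakes concern candidates near the bar, and in a varied population some candidates are always near the bar. These candidates also have the most to gain from presenting their record carefully. A good policy must therefore ask for the evidence that best settles a close call. Which evidence that is depends on the candidate, and he will try to influence what he is asked for.

**Example.** A buyer is vetting a supplier of machine parts. Each part (a *sample*) is heat-resistant only, strong only, or both, with unknown probabilities $x_1,x_2,x_3$. The supplier knows each part's quality and may put it through one destructive test. So each part yields a heat certificate, a load certificate, or nothing (a *signal*). The buyer wants suppliers with $x_3\ge 1/2$, and her prior on $(x_1,x_2,x_3)$ is uniform.

No certificate shows that a part has both qualities. The buyer could ask for heat certificates for a while and then for load certificates. She could also let the supplier choose, or adapt her requests to his record. How often must she be wrong after $T$ parts?

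Our main theorem shows that the best policy errs with probability asymptotic to $\sqrt{\pi/(8T)}$. If she could inspect the parts herself, the answer would be $1/\sqrt{2\pi T}$. Relying on certificates thus multiplies the number of parts she needs by $\pi^2/4$. Suppose she can also offer a trial contract, which costs her a tenth as much as a wrong decision. Then her loss falls by about 56%, even though she does not know how much the supplier values that contract.

In this paper we obtain such formulas for arbitrary finite graphs. They all involve one quantity, which we call the *directed Fisher norm*. It determines:

- the least variance of an unbiased score for a linear measure of quality, up to a factor $T/(T-n)$ when there are $n<T$ possible samples (Theorem 1);
- the limiting worst-case error between convex families of types at distance $O(1/\sqrt T)$ from a full-support type (Theorem 3);
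- the limiting Bayes loss for any imitation-closed set of good types of finite perimeter, under a continuous prior density (Theorem 4, our main result).

### 1.1 Related Work

The model is due to Zhang, Cheng and Conitzer [20], whose running example has essentially the same graph as ours. They show that two types at directed total variation distance $\epsilon$ can be separated with $O(1/\epsilon^2)$ samples, which is tight in the worst case. For $k$ good and $\ell$ bad types their bound is $O(\ell\log(k\ell)/\epsilon^2)$, and they give sharper bounds for partial orders. All of these bounds need a gap between good and bad types. Our main theorem has a continuum of types with no gap, and its upper and lower bounds agree on each instance. Intermediate outcomes are the first direction for future work proposed in [20].

The setting extends mechanism design with partial verification [6, 21] and is related to strategic classification [8]. Error exponents for adversarial hypothesis testing appear in [2, 19], and with abstention in [17].

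The closest statistical work is the theory of least favorable pairs of Huber and Strassen [10]. Kaido and Zhang [13] apply it to repeated experiments with set-valued predictions. There, the selection of signals works against the statistician under both hypotheses. Here every type seeks a high outcome, so the principal can direct what is shown, and the problem becomes one of experimental design. Proposition 2 is a quantitative construction in the spirit of [10]. Our norm resembles Elfving's optimal design criterion [5].

We also borrow the variance argument of Chapman and Robbins [3], Le Cam's use of pilot estimates and of convex hypotheses [14], Lehmann's comparison of experiments through quantiles [16], and the idea of a central limit theorem for error trade-offs [4].

Without strategic behavior, precise Bayes risk asymptotics for one-parameter tests go back to Johnson and Truax [12]. It is also known that a small Gaussian perturbation of a set measures its perimeter [15, 18]. We do not claim that connection as new. Our contribution is the norm that strategic reporting induces, the lower bound against all policies, and a policy that attains it against best-responding agents.

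## 2 Preliminaries

Fix a finite bipartite graph between a sample space $S$, with $|S|=n\ge2$, and a signal space $\Sigma$. Let $N(s)$ be the set of signals available from sample $s$. We assume there are no isolated vertices, and that samples with the same $N(s)$ have been merged.

A *type* is a point $x$ of the probability simplex $\Delta$ on $S$, which has dimension $d=n-1$. Interior types are those with full support. Let $V=\{h\in\mathbb R^S:\sum_s h(s)=0\}$. We write $|\cdot|$ for the Euclidean norm, $\mathrm{sd}_x(u)$ for the standard deviation of $u(s)$ when $s\sim x$, and $\Phi$ for the standard normal distribution function.

The principal commits to a *policy*, which is a randomized map from $\Sigma^T$ to outcomes. The agent knows the policy and his type $x$. In each round he draws $s\sim x$ independently and sends a signal in $N(s)$ before his next draw. He may randomize and use the entire past. We say that $x$ *can report* a distribution $\alpha$ on $\Sigma$ if some one-round strategy gives the signal law $\alpha$. Under any strategy, $x$ can report the conditional law of the next signal given the past signals.

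For $A\subseteq\Sigma$ let $\mathrm{pre}(A)=\{s:N(s)\cap A\ne\emptyset\}$, and let $\mathcal P$ be the family of all such *preimages*. By Proposition 1 of [20], the directed total variation distance equals

$$d_{\rm DTV}(x,y)=\max_{B\in\mathcal P}\,(x(B)-y(B)).$$

Write $y\succeq x$ when this is zero. By Theorem 1(ii) of [20], $y$ can then imitate $x$: under every policy, his best acceptance probability is at least that of $x$.

## 3 The Directed Fisher Norm

In this section we define the norm and show that it describes the problem from both sides. It limits how far a type can get from a nearby imitator, and it is the noise level of a score that the principal can implement. All proofs are in the appendix.

Suppose the principal awards $\phi(\sigma)$ points for signal $\sigma$. A *greedy* agent always sends an available signal worth the most points.

**Definition 1** (Test). A *test* is a function $u\in\mathbb R^S$ of the form $u(s)=\max_{\sigma\in N(s)}\phi(\sigma)$.

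Equivalently, every set $\{u\ge c\}$ is a preimage. (Given such a $u$, take $\phi(\sigma)=\min\{u(s):\sigma\in N(s)\}$.) The tests form a closed cone, which need not be convex. Their sums form the polyhedral cone $K$ generated by the constants and the indicators $1_B$, $B\in\mathcal P$.

**Definition 2** (Directed Fisher Norm). For interior $x$, $w\in\mathbb R^S$ and $h\in V$, let

$$\nu_x(w)=\inf\Big\{\sum_i \mathrm{sd}_x(u_i): w=\sum_i u_i,\ \text{each }u_i\text{ a test}\Big\},$$

$$\nu_x^*(h)=\max\{\langle h,u\rangle: u\text{ a test},\ \mathrm{sd}_x(u)\le1\}.$$

Both functions may be asymmetric, and $\nu_x=\infty$ outside $K$. If samples are observed directly, every function is a test. Then $\nu_x=\mathrm{sd}_x$, and $\nu_x^*(h)^2=\sum_s h(s)^2/x(s)$ is the usual Fisher information.

**Proposition 1** (Duality). *For interior $x$, we have $\nu_x(w)=\sup\{\langle h,w\rangle:\nu^*_x(h)\le1\}$. For $w\in K$, the infimum in Definition 2 is attained with at most $n$ tests, and $\mathrm{sd}_x(w)\le\nu_x(w)\le C|w|$, where $C$ depends only on the graph.*

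We begin with the agent's side.

**Proposition 2** (One-Round Imitation). *Suppose an interior type $y$ can report $\alpha$. Then any type $z$ can report some $\beta$, supported within the support of $\alpha$, such that on that support*

$$\sum_\sigma\frac{(\beta(\sigma)-\alpha(\sigma))^2}{\alpha(\sigma)}\le\nu^*_y(y-z)^2,\qquad \Big|\frac{\beta(\sigma)}{\alpha(\sigma)}-1\Big|\le\max_s\Big|\frac{z(s)}{y(s)}-1\Big|.$$

On the principal's side, an optimal decomposition tells her how to divide the rounds among tests.

**Definition 3** (Score). Let $y$ be interior, let $w\in K$ be nonconstant, and let $T>n$. Fix an optimal decomposition $w=\sum_i u_i$ at $y$ into at most $n$ nonconstant tests. Give test $i$ a block of

$$T_i=\big\lceil (T-n)\,\mathrm{sd}_y(u_i)/\nu_y(w)\big\rceil$$

rounds. The *$(y,w)$-score* is

$$W=\sum_i\big(\text{average points in block }i-\langle y,u_i\rangle\big).$$

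Greedy play maximizes $W$ for every sequence of samples. Under greedy play, type $x$ has $\mathbb E W=\langle w,x-y\rangle$.

**Theorem 1** (Cramér–Rao Bound). *Let $f$ be any real-valued function of $T$ signals, and let $U(x)$ be the largest expectation of $f$ that type $x$ can achieve. If $U$ is differentiable at an interior $y$, then under every optimal strategy of $y$,*

$$\mathrm{Var}(f)\ge \nu_y(\nabla U(y))^2/T.$$

*Conversely, for nonconstant $w\in K$ and $T>n$, the function $f=W+\langle w,y\rangle$ has $U(x)=\langle w,x\rangle$ for all $x$. Its variance at $y$ is at most $\nu_y(w)^2/(T-n)$.*

To study decisions, we need distributional versions of both halves. We write $P(f)$ for the expectation of $f$ under $P$.

**Theorem 2** (Gaussian Imitation). *Let $y_T,z_T$ converge to an interior $x$, with $\sqrt T(y_T-z_T)\to h$ and $\nu_x^*(h)\le\eta$. Let $P_T$ be the law of the signals under any $T$-round strategy of $y_T$. Then $z_T$ has a strategy, with signal law $Q_T$, such that for all $f_T:\Sigma^T\to[0,1]$,*

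$$Q_T(f_T)\ge\Phi\big(\Phi^{-1}(P_T(f_T))-\eta\big)-o(1).$$

**Proposition 3** (Normality of the Score). *Let $x\succeq y$ be interior, and let $w\in K$ be nonconstant with $\langle w,x-y\rangle=0$. Then $\nu_x(w)=\nu_y(w)$. Suppose also that $(x_T,y_T,w_T)\to(x,y,w)$, with $w_T\in K$ and $\nu_{y_T}(w_T)\to\nu_y(w)$. Then the $(y_T,w_T)$-score of a greedy agent of type $x_T$ satisfies*

$$\sqrt T\,\big(W-\langle w_T,x_T-y_T\rangle\big)\Rightarrow \mathcal N\big(0,\nu_y(w)^2\big).$$

We allow $x\ne y$ because an agent may obtain a score that was designed for someone else.

These results give an exact answer under the criterion of [20], namely the largest probability of a wrong accept/reject decision over all best-responding types.

**Theorem 3** (Worst-Case Error for Convex Families). *Let $x$ be interior, and let $H_g,H_b\subset V$ be nonempty, compact and convex. Let the good types be $x+H_g/\sqrt T$ and the bad types $x+H_b/\sqrt T$. The optimal worst-case error converges to*

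$$\Phi\Big(-\tfrac12\min_{h\in H_g-H_b}\nu^*_x(h)\Big).$$

## 4 The Optimal Loss in the General Case

We now drop convexity and let the type range over the whole simplex. We also allow outcomes between rejection and acceptance.

The type has a continuous prior density $q$ on $\Delta$. A Borel set $\mathcal G\subseteq\Delta$ consists of the good types, and all other types are bad. The outcomes are $0,1,\dots,m$, with $m\ge1$. The principal's loss $L_g$ on good types is strictly decreasing, with $L_g(m)=0$. Her loss $L_b$ on bad types is strictly increasing, with $L_b(0)=0$. The agent maximizes the expectation of a strictly increasing utility, which the principal does not know and which may depend on his type.

**Definition 4** (Optimal Loss). Let $r(f,x)$ be the supremum of the expected loss of policy $f$ on type $x$, over all strictly increasing utilities and all best responses. Taking the infimum over $T$-round policies, let

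$$\mathrm{OPT}_T=\inf_f\int_\Delta r(f,x)\,q(x)\,dx.$$

The function $r(f,\cdot)$ is semialgebraic, hence measurable. When $m=1$ the utility plays no role, since every agent maximizes his acceptance probability.

Call $\mathcal G$ *imitation-closed* if $x\in\mathcal G$ and $y\succeq x$ imply $y\in\mathcal G$.

Our regularity condition is that $\mathcal G$ has finite perimeter in the interior of $\Delta$, meaning that its indicator has bounded variation there [1]. Convex sets, semialgebraic sets and sets with Lipschitz boundary all qualify. Such a set has a reduced boundary $\partial^*\mathcal G$ in the interior of $\Delta$. We write $\mu$ for the surface measure on it, and $w_z\in V$ for the inward unit normal at $z$.

For imitation-closed sets, finite perimeter is automatic if there is an "empty" sample whose only signal is available from every sample (Appendix B.1).

**Definition 5** (Directed Perimeter).

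$$\mathrm{Per}(\mathcal G)=\int_{\partial^*\mathcal G}\nu_z(w_z)\,q(z)\,d\mu(z).$$

**Theorem 4** (Main Theorem). *Fix a finite graph, a continuous prior density, and losses as above.*

*(i) If $\mathcal G$ is imitation-closed and has finite perimeter, then*

$$\lim_{T\to\infty}\sqrt T\cdot\mathrm{OPT}_T=c_L\cdot\mathrm{Per}(\mathcal G),\qquad c_L=\int_{-\infty}^{\infty}\min_o\big[\Phi(\tau)L_g(o)+\Phi(-\tau)L_b(o)\big]\,d\tau.$$

*(ii) If $q>0$ almost everywhere and $\mathcal G$ does not agree almost everywhere with an imitation-closed set, then $\liminf_T\mathrm{OPT}_T>0$.*

For the lower bound, we follow a line across the boundary and let each type on it imitate the next.

For the upper bound, a short pilot phase selects a boundary point $y$, which we call an *anchor*. The remaining rounds compute the $(y,w_y)$-score. The main difficulty is that the agent influences the anchor: by underperforming in the pilot, he can reach anchors far from his type. We show that for an agent near the boundary, imitation-closedness forces every reachable anchor to have asymptotically the same normal, the same noise level, and a bar that is no lower. A small final lottery then makes all increasing utilities lead to nearly the same outcome probabilities.

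Since the formula is a product, the relative value of an intermediate outcome does not depend on the graph.

**Corollary 1** (Intermediate Outcomes). *Under the assumptions of Theorem 4(i), the optimal accept/reject error is $(\sqrt{2/\pi}\,\mathrm{Per}(\mathcal G)+o(1))/\sqrt T$. Adding an intermediate outcome with loss $\lambda\in(0,1/2)$ on all types multiplies the leading term by $\exp(-\Phi^{-1}(\lambda)^2/2)$.*

## 5 When Strategic Reporting Is Free

A principal who observes samples directly faces the identity graph. Her perimeter $\mathrm{Per}_0(\mathcal G)$ has $\mathrm{sd}_z$ in place of $\nu_z$. When it is positive, $(\mathrm{Per}/\mathrm{Per}_0)^2$ is the limiting factor by which strategic reporting increases the number of samples needed for a given small loss. We call this the *price* of strategic reporting.

**Theorem 5** (Price One). *The price equals one for every continuous prior density and every imitation-closed set of finite perimeter with $\mathrm{Per}_0>0$ if and only if $\mathcal P$ is closed under intersection.*

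When signals are partially ordered as in Section 5 of [20], the preimages are the upward-closed sets, which are closed under intersection. So in that case the principal does as well, to first order, as if she saw every sample.

In general the price can be large. Let $\Sigma=S$ with $n\ge3$, and let $N(s)=S\setminus\{s\}$, so that a signal only rules out one sample. The tests are the functions $c-\lambda1_{\{s\}}$ with $\lambda\ge0$, and every set of types is imitation-closed. Therefore

$$\nu_x(1_{\{s_1\}})=\sum_{s\ne s_1}\sqrt{x(s)(1-x(s))}.$$

For $\mathcal G=\{x(s_1)\ge1/n\}$, the price tends to $(n-1)^2$ as the prior concentrates at the uniform distribution.

In the introductory example, the nontrivial preimages are $\{1,3\}$ and $\{2,3\}$. Up to splitting terms and shifting constants, the only decomposition of $1_{\{3\}}$ is $1_{\{1,3\}}+1_{\{2,3\}}-1$. Hence

$$\nu_x(1_{\{3\}})=\sqrt{x_1(1-x_1)}+\sqrt{x_2(1-x_2)}.$$

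The prior has density $2$ in the coordinates $(x_1,x_2)$, and the boundary is $x_1+x_2=1/2$. So

$$\mathrm{Per}=4\int_0^{1/2}\sqrt{t(1-t)}\,dt=\frac\pi4,\qquad \mathrm{Per}_0=\frac12.$$

With Corollary 1, these give the numbers in the introduction.

## 6 Future research

Except for Theorem 1, our error bounds are limits for a fixed instance. The pilot examines every preimage, and there may be exponentially many. It would be useful to know how large $T$ must be, and when the policy can be computed efficiently; separability is already NP-hard to decide [20]. With three or more outcomes, a principal who knows the agent's utility may be able to do better through self-selection, as happens in [22]. Theorem 4 then gives only an upper bound. Costly signals also remain open.

## A Omitted Proofs From Section 3

*Proof of Proposition 1.* Adding constants changes neither tests nor standard deviations, so we work in $V$. Let $E_x$ be the convex hull of the tests $u\in V$ with $\mathrm{sd}_x(u)\le1$. It is compact and contains $0$, and its support function is $\nu^*_x$.

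A decomposition of $w$ with cost $\lambda$ shows that $w\in\lambda E_x$. Conversely, if $w\in\lambda E_x$, Carathéodory's theorem gives a decomposition into $n$ tests with cost at most $\lambda$. So $\nu_x$ is the gauge of $E_x$. Compactness gives attainment, and the bipolar theorem gives the duality formula.

The lower bound on $\nu_x$ is the triangle inequality. For the upper bound, write $w$ as a nonnegative combination of linearly independent projections of indicators $1_B$ onto $V$. There are finitely many such independent families, so the coefficients are $O(|w|)$. ∎

Note that $\nu_x^*(h)$ is jointly continuous in $h$ and interior $x$. Indeed, it is the positive part of the maximum of $\langle h,u\rangle/\mathrm{sd}_x(u)$ over the compact set of unit tests in $V$.

*Proof of Proposition 2.* Let $\Sigma'$ be the support of $\alpha$. Since $y$ is interior, every sample has a neighbor in $\Sigma'$. Among reports of $z$ supported in $\Sigma'$, let $\beta$ minimize $\chi^2=\sum(\beta-\alpha)^2/\alpha$. Put $\phi=1-\beta/\alpha$ on $\Sigma'$, extend $\phi$ to $\Sigma$ by its minimum value, and let $u$ be the resulting test.

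By first-order optimality, $\beta$ maximizes $\langle\cdot,\phi\rangle$ among these reports. So it arises from greedy play, and $\langle\beta,\phi\rangle=\langle z,u\rangle$.

We have $\chi^2=\langle\alpha,\phi^2\rangle=\langle\alpha-\beta,\phi\rangle$. Also $\phi\le1$, and $2t-t^2$ is increasing for $t\le1$. Therefore

$$\begin{aligned}\chi^2&=\langle\alpha,2\phi-\phi^2\rangle-2\langle\beta,\phi\rangle\\&\le\langle y,2u-u^2\rangle-2\langle z,u\rangle\\&\le2\nu^*_y(y-z)\,\mathrm{sd}_y(u)-\mathrm{sd}_y(u)^2\ \le\ \nu^*_y(y-z)^2.\end{aligned}$$

For the second bound, let $A\subseteq\Sigma'$ be the set where $\phi$ is largest, and let $B=\{u=\max\phi\}$. Then $\beta(A)=z(B)$ and $\alpha(A)\le y(B)$, so $\min\beta/\alpha\ge\min z/y$. Likewise, let $A'\subseteq\Sigma'$ be the set where $\phi$ is smallest, and let $B'=\{u=\min\phi\}$. Then $\beta(A')=z(B')$ and $\alpha(A')\ge y(B')$, so $\max\beta/\alpha\le\max z/y$. ∎

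Given a $T$-round strategy of $y$ with signal law $P$, type $z$ can apply Proposition 2 after every signal history. The resulting law $Q$ has density

$$\Lambda=\prod_{t\le T}(1+\xi_t),\qquad \mathbb E_P[\xi_t\mid\text{past}]=0,\qquad \mathbb E_P[\xi_t^2\mid\text{past}]\le\nu_y^*(y-z)^2\tag{1}$$

with respect to $P$, and $|\xi_t|\le\max_s|z(s)/y(s)-1|$.

*Proof of Theorem 1.* Apply (1) to an optimal strategy of $y$, with $z=y-\epsilon h$ and $\nu^*_y(h)\le1$. Then $\mathbb E_P\Lambda^2\le(1+\epsilon^2)^T$. By Cauchy–Schwarz,

$$U(y)-U(z)\le\mathbb E_P[f(1-\Lambda)]\le\sqrt{\mathrm{Var}(f)\,\big((1+\epsilon^2)^T-1\big)}.$$

Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $\langle\nabla U(y),h\rangle\le\sqrt{T\,\mathrm{Var}(f)}$. Now apply Proposition 1. For the converse, the variance is $\sum_i\mathrm{sd}_y(u_i)^2/T_i\le\nu_y(w)^2/(T-n)$. ∎

*Proof of Theorem 2.* Use (1), and fix $\theta>\eta$. For large $T$, the conditional variances $v_t$ of the $\xi_t$ are at most $\theta^2/T$, and $|\xi_t|=O(T^{-1/2})$.

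Let $\xi'_t=\pm\sqrt{\theta^2/T-v_t}$ with independent fair signs, and put $\Lambda'=\prod_t(1+\xi_t)(1+\xi'_t)$. The conditional expectation of $\Lambda'$ given the signals is $\Lambda$, and

$$\log\Lambda'=\sum_t(\xi_t+\xi_t')-\frac12\sum_t(\xi_t^2+\xi_t'^2)+O(T^{-1/2}).$$

The first sum is a martingale with increments $O(T^{-1/2})$ and total conditional variance $\theta^2$. By the martingale central limit theorem [7], it converges in law to $\mathcal N(0,\theta^2)$. The second sum has mean $\theta^2$ and variance $O(1/T)$. Thus $\Lambda'\Rightarrow e^{\theta Z-\theta^2/2}$, with $Z$ standard normal.

For $c\in\mathbb R$ and $\lambda=e^{\theta^2/2-\theta c}$, it follows that

$$P_T(f_T)-\lambda Q_T(f_T)\le\mathbb E(1-\lambda\Lambda')_+\longrightarrow\Phi(c)-\lambda\Phi(c-\theta).$$

Take any subsequence along which $P_T(f_T)\to p$ and $Q_T(f_T)\to p'$. Then $p'\ge\Phi(c-\theta)$ whenever $\Phi(c)\le p$. The law $Q_T$ does not depend on $\theta$, so we may let $\theta\downarrow\eta$. ∎

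*Proof of Proposition 3.* Consider any decomposition $w=\sum u_i$ into tests. Each $u_i$ is a constant plus a positive combination of the indicators of its superlevel sets. Each such set $B$ has $x(B)\ge y(B)$, and $\langle w,x-y\rangle=0$ forces equality. So $u_i$ has the same law under $x$ and under $y$. This proves the first claim. Write $\nu=\nu_y(w)>0$.

Along a subsequence, the tests $u_{i,T}$ used by the scores converge modulo constants to a decomposition $(u_i)$ of $w$, with $\sum_i\mathrm{sd}_y(u_i)=\nu$. Since $y$ is interior, the range of $u_{i,T}$ is $O(\mathrm{sd}_{y_T}(u_{i,T}))$. Hence $W$ is a sum of independent terms, each of range $O(1/T)$.

Block $i$ contributes $T\,\mathrm{sd}_{x_T}(u_{i,T})^2/T_i$ to $T\,\mathrm{Var}(W)$. If $u_i$ is constant, this is $O(\mathrm{sd}_{y_T}(u_{i,T}))\to0$. Otherwise it tends to $\nu\,\mathrm{sd}_x(u_i)^2/\mathrm{sd}_y(u_i)=\nu\,\mathrm{sd}_y(u_i)$. So $T\,\mathrm{Var}(W)\to\nu^2$, and Lindeberg's theorem applies. Every subsequence has a further subsequence of this kind, which proves the claim. ∎

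*Proof of Theorem 3.* Let $\kappa$ be the minimum in the statement, and apply Theorem 2 to a minimizing pair of types. If the good type is accepted with probability at least $\Phi(\kappa/2)$, the bad type can be accepted with probability at least $\Phi(-\kappa/2)-o(1)$. This is the lower bound.

If $\kappa=0$, a coin toss attains it. Otherwise, the minimax theorem gives $w\in E_x$ with $\langle w,h\rangle\ge\kappa$ on $H_g-H_b$. Choose $c$ so that $\langle w,\cdot\rangle\ge c+\kappa/2$ on $H_g$ and $\langle w,\cdot\rangle\le c-\kappa/2$ on $H_b$. Accept when the $(x,w)$-score satisfies $\sqrt TW\ge c$. Greedy play is optimal and $\nu_x(w)\le1$, so Proposition 3 bounds both errors by $\Phi(-\kappa/2)+o(1)$, uniformly over the types. ∎

## B Omitted Proofs From Section 4

### B.1 Tools

We use three standard facts about sets of finite perimeter [1, Chapter 3].

- **(F1) Structure.** For $z\in\partial^*\mathcal G$, the blow-ups $(\mathcal G-z)/\rho$ converge locally in measure to $\{\langle w_z,\cdot\rangle>0\}$ as $\rho\downarrow0$. Up to a $\mu$-null set, $\partial^*\mathcal G$ is a countable disjoint union of compact subsets of $C^1$ hypersurfaces, to which $w_z$ is normal.
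- **(F2) Relative isoperimetry.** If $\Delta'\subseteq\Delta$ is a translate of $\rho\Delta$ and exactly half of its volume is good, then $\mu(\Delta')\ge c\rho^{d-1}$, where $c=c(d)>0$.
- **(F3) Slicing.** For $h\ne0$, almost every line in direction $h$ meets $\mathcal G$ in finitely many intervals, up to a null set. Call an interior point where the line passes from bad to good an *entry point*. For Borel $F\ge0$, the sum of $F$ over entry points, integrated over all these lines, equals $\int F(z)\langle w_z,h/|h|\rangle_+\,d\mu(z)$.

We also use Hoffman's bound [9]. The distance from a point to a nonempty polyhedron is at most a constant times the point's largest constraint violation, and the constant depends only on the constraint matrix.

Let $\mathcal C=\{h\in V:h(B)\ge0\text{ for all }B\in\mathcal P\}$. If $\mathcal G$ is imitation-closed, the half-space in (F1) is closed under adding elements of $\mathcal C$. Thus $\langle w_z,\cdot\rangle\ge0$ on $\mathcal C$, and Farkas' lemma gives $w_z\in K$. In particular, $\nu(z):=\nu_z(w_z)$ is bounded.

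The map $h\mapsto\max_{B\in\mathcal P}|h(B)|$ is a norm on $V$. Indeed, each set $\{s':N(s')\subseteq N(s)\}$ is the complement of a preimage. If $h$ vanishes on all these sets, induction on $|N(s)|$ gives $h=0$.

If there is an empty sample $s_0$, it lies in no preimage except $S$. The uniform distribution minus the point mass at $s_0$ is then in the interior of $\mathcal C$. So an imitation-closed set $\mathcal G=(\mathcal G+\mathcal C)\cap\Delta$ is bounded by a Lipschitz graph, and has finite perimeter.

Next we describe $c_L$ in terms of thresholds. For $a_1\le\dots\le a_m$ in $[-\infty,\infty]$, let $o_a(\tau)=\#\{j:\tau\ge a_j\}$. With $Z$ standard normal, put

$$\ell_a(t)=\begin{cases}\mathbb E\,L_g(o_a(t+Z)),&t\ge0,\\ \mathbb E\,L_b(o_a(t+Z)),&t<0.\end{cases}$$

By Fubini,

$$\int\ell_a(t)\,dt=\int\big[\Phi(\tau)L_g(o_a(\tau))+\Phi(-\tau)L_b(o_a(\tau))\big]\,d\tau.$$

The increments in $o$ of $\Phi(\tau)L_g(o)+\Phi(-\tau)L_b(o)$ decrease with $\tau$. So its smallest minimizer is nondecreasing in $\tau$. That minimizer is $0$ for very negative $\tau$ and $m$ for very positive $\tau$. Hence $c_L=\min_a\int\ell_a$, and the minimum is attained at finite thresholds.

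### B.2 The lower bound

**Lemma 1.** *Fix a policy and a type. For every strategy, there is a best response for some strictly increasing utility under which each probability $\Pr[o\ge j]$ is at least as large.*

*Proof.* The achievable vectors $(\Pr[o\ge j])_{j=1}^m$ form a polytope, since there are finitely many pure strategies. Each point is dominated by a Pareto-optimal point. Each Pareto-optimal point of a polytope maximizes some linear function with strictly positive coefficients [11]. Use these coefficients as the increments of the utility. ∎

Fix any sequence of policies $f_T$, and write $r_T=r(f_T,\cdot)$.

**Lemma 2** (Cost of One Crossing). *If $x$ is an entry point in direction $h$ and $\nu_x^*(h)\le1$, then for every small $\epsilon>0$,*

$$\liminf_T\sqrt T\int_{-\epsilon}^{\epsilon}r_T(x+sh)\,ds\ge c_L.$$

*Proof.* Fix $\eta>0$, an integer $k_0\ge1$, and $s\in(0,\eta)$. Consider the types

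$$x_k=x+(s+k\eta)h/\sqrt T,\qquad -k_0\le k<k_0.$$

For almost every $s$ and all large $T$, type $x_k$ is good exactly when $k\ge0$.

Give the highest type any best response. Going downward, let $x_{k-1}$ imitate $x_k$ as in Theorem 2, and then improve this strategy to a best response by Lemma 1. Pass to a subsequence along which $\sum_k r_T(x_k)$ tends to its lower limit and each probability $\Pr_{x_k}[o\ge j]$ tends to some $p_{k,j}$. In the extended reals,

$$\Phi^{-1}(p_{k-1,j})\ge\Phi^{-1}(p_{k,j})-\eta.$$

Set $a_j=-\Phi^{-1}(p_{0,j})$, which is nondecreasing in $j$. Then $p_{k,j}\le\Phi(k\eta-a_j)$ for $k\ge0$, and the reverse inequality holds for $k<0$. Since the losses are monotone, the limiting loss on $x_k$ is at least $\ell_a(k\eta)$.

The function $\ell_a$ decreases away from $0$ on each side. Comparing sums with integrals,

$$\liminf_T\ \eta\sum_k r_T(x_k)\ge\min_a\int_{-k_0\eta}^{k_0\eta}\ell_a-\eta L_b(m).$$

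Average over $s\in(0,\eta)$ and apply Fatou's lemma. This shows that the right side bounds the lower limit in the statement from below.

The truncated integrals are continuous on the compact set of extended threshold vectors, and they increase with $k_0$. So their minima increase to $c_L$ as $k_0\to\infty$. Finally let $\eta\downarrow0$. ∎

*Proof of the lower bound in Theorem 4(i).* Let $O$ be an open set of interior types on which $\nu^*_x(h)\le1$. Apply Lemma 2 at each entry point in $O$ of each line in direction $h$. The length element on a line is $|h|\,ds$. Continuity of $q$, Fatou's lemma and (F3) give

$$\liminf_T\sqrt T\int_O r_T\,q\ \ge\ c_L\int_O\langle w_z,h\rangle_+\,q\,d\mu.\tag{2}$$

Take a dense sequence of nonzero $h_i\in V$, and let $O_i$ be the open set of interior $x$ with $\nu_x^*(h_i)<1$. By Proposition 1,

$$\nu(z)=\sup_i 1_{O_i}(z)\,\langle w_z,h_i\rangle_+.$$

Restrict the supremum to $i\le I$, and partition the part of $\partial^*\mathcal G$ where it is positive according to the maximizing index. Approximate the parts from inside by compact sets. These have disjoint open neighborhoods inside the respective $O_i$. Sum (2) over the neighborhoods, refine the approximation, and let $I\to\infty$. By monotone convergence, the resulting bound is $c_L\mathrm{Per}(\mathcal G)$. ∎

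*Proof of Theorem 4(ii).* Let $U_T(x)$ be the largest probability of outcome $m$ that $x$ can achieve under $f_T$. It is monotone with respect to $\succeq$, and by Lemma 1 some best response attains it. Hence $r_T\ge c\,|U_T-1_{\mathcal G}|$ for a constant $c>0$.

If the expected loss tends to zero along a subsequence, then $U_T\to1_{\mathcal G}$ almost everywhere along a further subsequence. Along that subsequence, $\{\limsup U_T\ge1/2\}$ is imitation-closed and agrees with $\mathcal G$ almost everywhere. This is a contradiction. ∎

### B.3 The upper bound

If $\mathcal G$ or its complement is null, both sides in Theorem 4(i) are zero. So assume neither is null.

Put $\rho=T^{-1/2}$ and fix finite optimal thresholds $a$. We choose the following parameters in order, all independent of $T$: $\gamma\in(0,1/2)$, $M\ge1$, $\epsilon>0$, a set $\Gamma$ of anchors, $R>2$, and $M'$. Positive constants $c,C$ may depend on the instance and on $\gamma$, and $C_M$ may also depend on $M$. None of them depends on the later parameters. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with all parameters fixed.

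**Step 1: a monotone measure of depth.** The cell $\Delta_x=(1-\rho)x+\rho\Delta$ contains $x$ and has diameter less than $2\rho$. Let $F(x)$ be the fraction of its volume that is good. Then $F$ is continuous, and it is monotone with respect to $\succeq$ because $\mathcal G$ is imitation-closed.

By the Lebesgue density theorem, $\mathcal Z=\{F=1/2\}$ is nonempty for large $T$. Let $D(x)=\mathrm{dist}(x,\mathcal Z)/\rho$. Identify a type $x$ with the vector $(x(B))_{B\in\mathcal P}$, and for $p\in\mathbb R^{\mathcal P}$ define

$$\delta(p)=\frac1\rho\Big[\min_{F(z)\le1/2}\max_B\,(p_B-z(B))_+-\min_{F(y)\ge1/2}\max_B\,(y(B)-p_B)_+\Big].$$

This function is nondecreasing, and it is $(2/\rho)$-Lipschitz in the sup norm. We claim that

$$cD(x)\le\delta(x)\le CD(x)\ \text{ if }F(x)\ge\tfrac12,\qquad cD(x)\le-\delta(x)\le CD(x)\ \text{ if }F(x)\le\tfrac12.\tag{3}$$

Suppose $F(x)\ge1/2$, so that the second minimum is zero. Taking $z$ to be the nearest point of $\mathcal Z$ gives the upper bound. For the lower bound, take any $z$ with $F(z)\le1/2$. Hoffman's bound gives a type $x'\preceq z$ with $|x-x'|\le C\,d_{\rm DTV}(x,z)$. Since $F(x')\le1/2$, the segment from $x$ to $x'$ meets $\mathcal Z$. The other case is symmetric.

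**Step 2: anchors.** Fix finitely many unit generators $e_i$ of $\mathcal C$. By (F1) and the theorems of Lusin and Egorov, there is a nonempty compact $\Gamma\subseteq\partial^*\mathcal G$, with $\mu(\partial^*\mathcal G\setminus\Gamma)\le\epsilon$, such that:

- $\Gamma$ is a finite disjoint union of compact subsets of $C^1$ hypersurfaces;
- $w_z$ and $\nu(z)$ are continuous on $\Gamma$;
- the blow-ups in (F1) converge uniformly over $z\in\Gamma$;
- for some $\kappa>0$, each $\langle w_z,e_i\rangle$ with $z\in\Gamma$ is either $0$ or at least $\kappa$.

The next lemma is the reason an agent gains nothing by steering the choice of anchor.

**Lemma 3** (No Lenient Anchors). *Let $y_T,z_T\in\Gamma$ satisfy $d_{\rm DTV}(y_T,z_T)=O(\rho)$.*

*(a) $\langle w_{y_T},z_T-y_T\rangle\le o(\rho)$.*

*(b) If $y_T\to y$ and $z_T\to z$, then $z\succeq y$, $w_z=w_y$, $\langle w_y,z-y\rangle=0$, and $\nu(z)=\nu(y)$.*

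*(c) If $|y_T-z_T|=O(\rho)$, then $\langle w_{y_T},z_T-y_T\rangle=o(\rho)$.*

*Proof.* (a) Write $w=w_{y_T}$. Suppose that $\langle w,z_T-y_T\rangle\ge\eta\rho$ along a subsequence, for some $\eta>0$. By Hoffman's bound for $\mathcal C$,

$$z_T-y_T=e'+e''+b,\qquad |b|=O(\rho).$$

Here $e'$ is a nonnegative combination of generators with $\langle w,e_i\rangle\ge\kappa$, and $e''$ is a nonnegative combination of generators orthogonal to $w$.

Let $\theta\in[0,1]$ be the smallest number with $\langle w,\theta e'+b\rangle\ge\eta\rho$. Then $|\theta e'|\le(\eta\rho+|b|)/\kappa=O(\rho)$. So $y'=y_T+\theta e'+b$ is within $O(\rho)$ of $y_T$, and lies at height at least $\eta\rho$ above the tangent plane there. By uniform blow-up, a $1-o(1)$ fraction of the ball of radius $\eta\rho$ around $y'$ is good.

Since $z_T-y'=(1-\theta)e'+e''\in\mathcal C$, the same holds for the ball of radius $\eta\rho$ around $z_T$. Both balls lie in $\Delta$, because $\Gamma$ is a compact set of interior points. But uniform blow-up at $z_T$ says that the good fraction tends to $1/2$, a contradiction.

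(b) Passing to the limit gives $z\succeq y$. So translation by $z-y$ maps good points near $y$ to good points near $z$. The blow-up half-space at $y$ is therefore contained in the one at $z$, and the normals agree. The inner product is at most $0$ by (a), and at least $0$ because $w_y\in K$. Proposition 3 then gives $\nu(z)=\nu(y)$.

(c) Apply (a) in both directions and use the continuity of $w$ on $\Gamma$. ∎

**Step 3: the policy.** In the pilot, each $B\in\mathcal P$ receives a block of $\lfloor\gamma T/|\mathcal P|\rfloor$ rounds. Fix $A_B$ with $\mathrm{pre}(A_B)=B$, and let $p_B$ be the fraction of the block's signals that lie in $A_B$. The principal computes a level $J$ as follows.

1. If $\delta(p)\ge M$, set $J=m$. If $\delta(p)\le-M$, set $J=0$.
2. Otherwise, let $y\in\Gamma$ be nearest to $p$ in the sup norm. If its distance from $p$ exceeds $M'\rho$, set $J=0$.
3. Otherwise, compute the $(y,w_y)$-score $W$ on the next $T'=\lfloor(1-\gamma)T\rfloor$ rounds, and set $J=o_a(\sqrt{T'}\,W/\nu(y))$.

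With probability $1-\gamma$, the outcome is $J$. With probability $\gamma$, she runs a lottery that gives outcome $m$ with probability $J/m$, and outcome $0$ otherwise.

The lottery multiplies the loss by at most $1+C_0\gamma$, where $C_0$ depends only on the losses. Normalize the agent's utility to run from $0$ to $1$. Because of the lottery, he maximizes

$$\sum_{j=1}^m\omega_j\Pr[J\ge j],\qquad\text{where }\omega_j\ge\gamma/m\text{ and }\sum_j\omega_j=1.\tag{4}$$

Let $\rho\zeta$ be the maximum over $B$ of the absolute difference between $x(B)$ and the fraction of *samples* in block $B$ that lie in $B$. By Hoeffding's inequality, $\Pr[\zeta\ge s]\le Ce^{-cs^2}$ for $s\ge0$. Every strategy satisfies

$$p_B\le x(B)+\rho\zeta,\qquad\text{hence}\qquad\delta(p)\le\delta(x)+2\zeta.$$

Greedy play, which in block $B$ sends a signal in $A_B$ whenever possible, satisfies

$$|p_B-x(B)|\le\rho\zeta,\qquad\text{hence}\qquad|\delta(p)-\delta(x)|\le2\zeta.$$

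Below, $r(x)$ denotes $r(f,x)$ for this policy.

**Step 4: types far from the anchors.** Let $X=\{x:\mathrm{dist}(x,\Gamma)>R\rho\}$. Call $x$ *atypical* if it is good with $F(x)<1/2$, or bad with $F(x)>1/2$.

By (3), a typical bad type gets $J>0$ with probability at most $\Pr[2\zeta\ge cD(x)-M]$, whatever he does. A typical good type who plays greedily gets $J<m$ with at most the same probability. By (4), the corresponding probability under any best response is at most $m/\gamma$ times as large. Thus

$$r(x)\le C\cdot1[x\text{ atypical}]+C_Me^{-cD(x)^2}.\tag{5}$$

We integrate the two terms over $X$. Fix $h$ with $|h|<2\rho$. For almost every $x\in X$ such that $x$ and $x+h\in\Delta$ have different labels, the segment between them contains an entry or exit point. That point is outside $\Gamma$, since $R>2$. By (F3), these $x$ have total volume at most $|h|\epsilon$. For each atypical $x$, the set of such $h$ has volume at least $c\rho^d$. By Fubini, the atypical points of $X$ have volume at most $C\rho\epsilon$.

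For the second term, let $z\in\mathcal Z$ be nearest to $x$. By (F2), $\mu(\Delta_z)\ge c\rho^{d-1}$, and $\Delta_z$ lies within distance $(D(x)+2)\rho$ of $x$. So

$$e^{-cD(x)^2}\le C\rho^{1-d}\int e^{-c|x-y|^2/(2\rho^2)}\,d\mu(y).$$

Integrate this over $x\in X$, treating $y\in\Gamma$ and $y\notin\Gamma$ separately. Together with (5), we obtain

$$\sqrt T\int_X r\,q\le C_M\big(\epsilon+e^{-cR^2}\big).\tag{6}$$

**Step 5: types near the anchors.** For $x\notin X$, let $z=z(x)$ be a nearest anchor, chosen measurably. Put

$$t=t(x)=\langle w_z,x-z\rangle/\rho\in[-R,R],\qquad \pi_j=\Phi\big(\sqrt{1-\gamma}\;t/\nu(z)-a_j\big).$$

By uniform blow-up, the following holds for large $T$ within distance $(2R+4)\rho$ of $z$: we have $F>1/2$ at heights at least $2\rho$, and $F<1/2$ at heights at most $-2\rho$. Hence $|D(x)-|t||\le2$, and $F(x)-1/2$ has the sign of $t$ when $|t|\ge2$.

Choose $M'$ so large that the event $\mathcal E=\{\zeta+\sqrt n R\le M'\}$ fails with probability at most $e^{-M^2-R^2}$. On $\mathcal E$, any anchor $y$ used in rule 3 satisfies $d_{\rm DTV}(y,z)\le2M'\rho$, whatever the strategy. Under greedy play on $\mathcal E$, rule 2 never sets $J=0$, and the chosen anchor satisfies $|y-z|=O(\rho)$.

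Condition on a pilot in $\mathcal E$ that leads to rule 3. Greedy continuation maximizes every probability $\Pr[J\ge j]$. Its mean score is

$$\langle w_y,x-z\rangle+\langle w_y,z-y\rangle\le\rho\,(t+o(1))$$

by Lemma 3(a) and (b). By Lemma 3(c), equality holds if the pilot was greedy. Lemma 3(b) also supplies the hypotheses of Proposition 3. So the conditional probability of $J\ge j$ is at most $\pi_j+o(1)$, and it equals $\pi_j+o(1)$ under fully greedy play. These estimates are uniform in $x$ and $y$: a sequence violating them would have a subsequence along which $y$, $z$ and $t$ converge, and the argument applies to that subsequence.

Accounting for rule 1, every strategy satisfies

$$\Pr[J\ge j]\le\pi_j+(1-\pi_j)\Pr[2\zeta\ge M-\delta(x)]+e^{-M^2-R^2}+o(1),$$

while greedy play satisfies

$$\Pr[J\ge j]\ge\pi_j-\pi_j\Pr[2\zeta\ge M+\delta(x)]-e^{-M^2-R^2}-o(1).$$

Both products are at most $Ce^{-c(M^2+t^2)}$. To see this for the first, take a small constant $c_0>0$. If $t\le c_0M$, then (3) gives $M-\delta(x)\ge c(M+|t|)-C$. If $t>c_0M$, then $1-\pi_j\le Ce^{-ct^2}$, because $\nu$ is bounded. The second product is symmetric.

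So there is an $e=Ce^{-c(M^2+t^2)}+o(1)$ such that every strategy has $\Pr[J\ge j]\le\pi_j+e$, and greedy play has $\Pr[J\ge j]\ge\pi_j-e$. By (4), every best response satisfies

$$\sum_j\omega_j\big(\pi_j+e-\Pr[J\ge j]\big)\le2e.$$

The terms are nonnegative, so $|\Pr[J\ge j]-\pi_j|\le2me/\gamma$ for each $j$. Whenever the label of $x$ agrees with the sign of $t$, it follows that

$$r(x)\le(1+C_0\gamma)\,\ell_a\big(\sqrt{1-\gamma}\;t/\nu(z)\big)+Ce^{-c(M^2+t^2)}+o(1).\tag{7}$$

**Step 6: integration.** Cover $\Gamma$ by $O(\rho^{1-d})$ balls of radius $\rho$ centered in $\Gamma$. This shows that $\Delta\setminus X$ has volume $O(\rho)$. Consider the points $x\notin X$ whose $z(x)$ lies in a given ball. By Lemma 3(c), $t(x)$ differs by $o(1)$ from the rescaled height of $x$ above the tangent plane at the ball's center. By uniform blow-up, those whose label disagrees with the sign of $t(x)$ have volume $o(\rho^d)$. Summing over the balls, the exceptions to (7) have volume $o(\rho)$.

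Next, for bounded $H\ge0$ on $\Gamma\times\mathbb R$ that is continuous off $t=0$, we claim that

$$\limsup_T\frac1\rho\int_{\Delta\setminus X}H(z(x),t(x))\,dx\le\int_\Gamma\int_{-R}^RH(z,t)\,dt\,d\mu(z).\tag{8}$$

By a partition of unity, we may assume that $\Gamma$ lies in the graph of a $C^1$ function $\psi$. Substitute $x=(x',\psi(x')+\rho s)$, where $s$ ranges over a bounded interval. Fix $(x',s)$. If $(x',\psi(x'))\notin\Gamma$, then $x\in X$ for large $T$. Otherwise,

$$z(x)\to(x',\psi(x')),\qquad t(x)\to\pm s/\sqrt{1+|\nabla\psi(x')|^2}.$$

The reverse Fatou lemma and the area formula now give (8).

Since $q(x)=q(z(x))+o(1)$ and $\int\ell_a=c_L$, combining (6), (7) and (8) yields

$$\limsup_T\sqrt T\cdot\mathrm{OPT}_T\le\frac{1+C_0\gamma}{\sqrt{1-\gamma}}\,c_L\mathrm{Per}(\mathcal G)+Ce^{-cM^2}+C_M\big(\epsilon+e^{-cR^2}\big).$$

Let $R\to\infty$, then $\epsilon\to0$, then $M\to\infty$, and finally $\gamma\to0$. This completes the proof of Theorem 4. ∎

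*Proof of Corollary 1.* Let $\tau_0=-\Phi^{-1}(\lambda)$. Integration by parts gives

$$c_L=\int\min\{\Phi(-|\tau|),\lambda\}\,d\tau=2\lambda\tau_0+2\int_{\tau_0}^\infty\Phi(-\tau)\,d\tau=\sqrt{2/\pi}\;e^{-\tau_0^2/2}.$$

The two-outcome constant is the same integral with $\lambda=1/2$. ∎

## C Omitted Proofs From Section 5

*Proof of Theorem 5.* The family $\mathcal P$ is always closed under union. Every superlevel set of a function $w\in K$ is a union of intersections of preimages. So if $\mathcal P$ is closed under intersection, every $w\in K$ is a test, and $\nu_x(w)=\mathrm{sd}_x(w)$. The normals of an imitation-closed set lie in $K$, so $\mathrm{Per}=\mathrm{Per}_0$.

Conversely, suppose $B,B'\in\mathcal P$ but $B\cap B'\notin\mathcal P$. Then $w=1_B+1_{B'}$ lies in $K$ and is not a test. Suppose $\nu_x(w)=\mathrm{sd}_x(w)$ at some interior $x$. An optimal decomposition then attains equality in the triangle inequality. All of its terms are therefore nonnegative multiples of $w$ plus constants, which makes $w$ a test. This is a contradiction, so $\nu_x(w)>\mathrm{sd}_x(w)$ throughout the interior.

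Take the uniform prior and $\mathcal G=\{\langle w,x\rangle\ge c\}$, with $\min w<c<\max w$. This set is imitation-closed, and its price exceeds one. ∎
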